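# Degenerate limits of interior trajectories for restricted NCP-functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima showed that suitable restricted NCP-functions turn every nondegenerate solution of a complementarity problem into a strictly complementary KKT point of a nonnegatively constrained minimization problem. We ask whether interior methods for that problem find such points when the solution is not unique. For smooth data, and under a constant rank condition that is automatic for linear problems, we show that a nondegenerate limit of a continuous affine scaling trajectory is a critical point of the product of the positive Lagrange multipliers on the solution set. For almost every starting point, such a limit also satisfies the second-order condition for a *minimum* of this product. Consequently, for a monotone linear complementarity problem whose slack vector is not unique, and for each of the three functions studied by Yamashita and Fukushima, almost no trajectory converges to a nondegenerate solution. With the squared Fischer-Burmeister function, whose multipliers vanish, every trajectory starting near a nondegenerate solution does converge to one. We also study global minimizers of the logarithmic barrier function. For the function proposed by Yamashita and Fukushima and a linear problem whose solutions have a common support, their limits have the largest possible number of degenerate indices.

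**Key words:** Complementarity problem, restricted NCP-function, strict complementarity, affine scaling, logarithmic barrier.

## 1. Introduction

Given a continuously differentiable mapping $F$, the nonlinear complementarity problem (NCP) asks for an $x\in R^n$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0 .$$

We denote its solution set by $X^*$. An index $i$ is *degenerate* at a solution $x$ if $x_i=F_i(x)=0$, and $x$ is *nondegenerate* if it has no such index.

A nonnegative restricted NCP-function is a function $\phi\ge0$ on $S=\{(a,b)\mid a\ge0\}$ that vanishes exactly when $b\ge0$ and $ab=0$. It converts the NCP into the problem

$$\min_{x\ge0} f(x),\qquad f(x)=\sum_{i=1}^n\phi(x_i,F_i(x)). \tag{1}$$

Yamashita and Fukushima [17] studied three such functions. The first comes from [4], the second from [12], and the third is their own.

(i) $\phi_{RG}(a,b)=ab+\frac1{2\alpha}([a-\alpha b]_+^2-a^2)$, where $\alpha>0$,

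(ii) $\phi_S(a,b)=a[b]_+^2+[-b]_+^2$,

(iii) $\phi_A(a,b)=a[b]_+^3+\psi(a,b)$, where $\psi(a,b)=\frac12(\sqrt{a^2+b^2}-a-b)^2$ is the squared Fischer-Burmeister function.

Their aim was to obtain strict complementarity in the problem (1). Let $\phi$ be continuously differentiable and put $\lambda(b)=\partial_a\phi(0,b)$. Since $\partial_b\phi=0$ at the zeros of $\phi$, and $\phi(\cdot,0)\equiv0$, we have $\lambda(0)=0$ and

$$\partial_if(x)=\lambda(F_i(x))\qquad\text{for all }x\in X^*\text{ and all }i. \tag{2}$$

These numbers are the Lagrange multipliers of (1).

**Definition 1.1** $\Phi_{sc}$ denotes the class of continuously differentiable nonnegative restricted NCP-functions such that $\lambda(b)>0$ for all $b>0$.

For $\phi\in\Phi_{sc}$, a solution satisfies the strict complementarity $x+\nabla f(x)>0$ exactly when it is nondegenerate. The functions (i)–(iii) belong to $\Phi_{sc}$, with $\lambda(b)=b,\ b^2,\ b^3$, respectively. For $\psi$ and for the implicit Lagrangian [9], we have $\lambda(b)=0$ for all $b\ge0$.

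When the solution is not unique, this property helps only if the algorithm ends at a nondegenerate solution. Interior methods are the natural candidates, and they never evaluate $F$ outside the orthant. We consider two of them. The first minimizes the barrier function

$$B_\mu(x)=\frac{f(x)}{\mu}-\sum_{i=1}^n\log x_i,\qquad x>0, \tag{3}$$

as $\mu\downarrow0$. The second follows the equation

$$\dot x_i=-x_i^{\,p}\,\partial_if(x),\qquad x(0)>0, \tag{4}$$

with $p=2$, whose solutions are the *affine scaling trajectories*. Exponents $1\le p<2$ will serve for comparison.

Interior methods are known for finding strictly complementary points. The central path of a strictly feasible monotone problem leads to a nondegenerate solution whenever one exists [10, 5]. The affine scaling trajectories of a linear program end in the relative interior of the optimal face [1]. For nonconvex objective functions, discrete versions of (4) are analyzed in [14, 3], and barrier minimizers near an isolated degenerate solution in [16]. To our knowledge, these works do not determine which member of a continuum of minimizers is selected. The problem (1) has a feature that convex problems lack: by (2) its multipliers vary over $X^*$, whereas the gradient of a convex function is constant on the set of its constrained minimizers [8].

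The purpose of this paper is to show that this variation pushes both methods toward small multipliers, and hence toward the loss of strict complementarity. Section 2 treats the barrier function. Section 3 gives first- and second-order conditions for the limits of affine scaling trajectories. Section 4 applies them to monotone linear problems. If $F$ is not constant on $X^*$, the functions (i)–(iii) make convergence to a nondegenerate solution an event of measure zero, and the two functions with vanishing multipliers do not.

The measure-zero argument uses invariant cones, as in the usual proof of the center-stable manifold theorem. It is in the spirit of the saddle avoidance results of [6], which do not apply here because the avoided points are global minimizers. A slow drift along a manifold of minimizers is also known for stochastic gradient methods [7], where it is caused by noise.

We use the following notation. We put $J(x)=\{i\mid x_i=0\}$. When a nondegenerate solution $\bar x$ is fixed, $J=J(\bar x)$ and $K$ is the complement of $J$. The NCP is *strictly feasible* if $\hat x>0$ and $F(\hat x)>0$ for some $\hat x$. The letters $c$ and $C$ denote positive constants that may change from line to line.

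## 2. Limits of the barrier minimizers

In this section, we examine which solutions are selected by (3). A *barrier limit* is a limit of global minimizers $x^k$ of $B_{\mu_k}$, where $\mu_k\downarrow0$.

Barrier limits exist if $\phi=\phi_A$, $F$ is monotone and the NCP is strictly feasible. Indeed, let $2\delta=\min_iF_i(\hat x)$. As in [17, Theorem 4.1], monotonicity gives

$$2\delta\sum_i x_i\le\sum_i x_i[F_i(x)]_++\sum_i\hat x_i[-F_i(x)]_++\langle\hat x,F(\hat x)\rangle .$$

Since $[b]_+\le\delta+\delta^{-2}[b]_+^3$ and $[-b]_+\le1+2\psi(a,b)$, we obtain $\sum_ix_i\le C(1+f(x))$. Hence, for small $\mu$, the sets $\{x>0\mid B_\mu(x)\le B_\mu(1,\dots,1)\}$ are compact and uniformly bounded.

For $x\in X^*$, define

$$W(x)=\sum_{j\in J(x)}\log\lambda(F_j(x))-\sum_{i\notin J(x)}\log x_i .$$

If $\phi\in\Phi_{sc}$, then $W(x)=-\infty$ exactly when $x$ is degenerate.

**Theorem 2.1** *Let $\phi\in\Phi_{sc}$ and $X^*\ne\emptyset$. Every barrier limit is a solution. A nondegenerate barrier limit minimizes the pair $(|J(x)|,W(x))$ lexicographically over $X^*$. In particular, if some solution with the fewest zero components is degenerate, then every barrier limit is degenerate.*

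**Proof.** Let $x'\in X^*$ and $J'=J(x')$. Let $\zeta$ be positive on $J'$ and zero elsewhere. By (2),

$$B_\mu(x'+\mu\zeta)=|J'|\log\frac1\mu+\sum_{j\in J'}\big(\lambda(F_j(x'))\zeta_j-\log\zeta_j\big)-\sum_{i\notin J'}\log x_i'+o(1). \tag{5}$$

Let $x^k\to\bar x$ as in the definition of a barrier limit. By (5), $\limsup\mu_kB_{\mu_k}(x^k)\le0$. Since $\{x^k\}$ is bounded, this gives $f(\bar x)=0$.

Suppose that $\bar x$ is nondegenerate. For $j\in J$, the mean value theorem gives $\phi(x_j^k,F_j(x^k))=x_j^k\ell_j^k$ with $\ell_j^k\to\lambda(F_j(\bar x))$. From $s\ell/\mu-\log s\ge1+\log(\ell/\mu)$ we get

$$B_{\mu_k}(x^k)\ge|J|\log\frac1{\mu_k}+|J|+W(\bar x)+o(1).$$

Comparison with (5) yields $|J|\le|J'|$. If $|J|=|J'|$, taking the infimum over $\zeta$ yields $W(\bar x)\le W(x')$. The last assertion follows because $W(\bar x)$ is finite. $\square$

**Remark.** The analytic center of the solution set of a monotone linear problem minimizes $-\sum_J\log F_j-\sum_K\log x_i$. In $W$ the first sum has the opposite sign. Thus the barrier is attracted to the constraints $F_j\ge0$.

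For $\phi_A$ and affine $F$ we can say more. If $X^*\neq\emptyset$, then $\operatorname{dist}(x,X^*)\le C|\min(x,F(x))|$ whenever the right-hand side is small [11]. Moreover, $\psi(a,b)\ge c\min(a,b)^2$ [13]. Hence

$$\operatorname{dist}(x,X^*)\le C\sqrt{f(x)}\qquad\text{for all }x\ge0\text{ with }f(x)\text{ sufficiently small}. \tag{6}$$

**Theorem 2.2** *Let $\phi=\phi_A$ and let $F$ be affine. Suppose that $X^*\neq\emptyset$ and that $J(x)$ is the same set $J$ for all $x\in X^*$. Then every barrier limit has the largest number of degenerate indices among all solutions.*

**Proof.** We may assume $J\ne\emptyset$. Let $x'$ be a solution with $\nu'$ degenerate indices. Add $\sqrt\mu$ to its degenerate components and $\mu$ to its other components in $J$. Since $\nabla f$ is locally Lipschitz, (2) shows that $f\le C\mu$ at the resulting point. Thus

$$\inf B_\mu\le(|J|-\nu'/2)\log(1/\mu)+C .$$

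Let $x^k\to\bar x$ be a barrier limit with $\nu$ degenerate indices, and put $m=|J|-\nu/2$. By (6), $x_j^k\le C\sqrt{f(x^k)}$ for all $j\in J$. As in the preceding proof, $x_j^k\le Cf(x^k)$ if $F_j(\bar x)>0$. Therefore

$$B_{\mu_k}(x^k)\ge f(x^k)/\mu_k-m\log f(x^k)-C\ge m\log(1/\mu_k)-C .$$

The two bounds give $\nu\ge\nu'$. $\square$

As an example, let $P=\{u\in R^m\mid Au\ge h\}$ be a polytope in the open positive orthant, with $Au^\circ>h$ for some $u^\circ$. Put

$$F(u,v)=(-A^Tv,\ Au-h). \tag{7}$$

This mapping is monotone. The problem is strictly feasible, because the rows of $A$ positively span $R^m$. At a solution, complementarity gives $\langle v,h\rangle=0$, so that $\langle v,Au^\circ-h\rangle=\langle A^Tv,u^\circ\rangle\le0$ and $v=0$. Hence $X^*=P\times\{0\}$, and the nondegenerate solutions correspond to the interior of $P$.

By Theorem 2.1, no $\phi\in\Phi_{sc}$ has a nondegenerate barrier limit for (7). By Theorem 2.2, $\phi_A$ selects a vertex of $P$ with the most active inequalities.

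**Corollary 2.1** *Computing a barrier limit for $\phi_A$ is NP-hard, even for strictly feasible linear problems with a skew-symmetric matrix.*

**Proof.** Take a subset sum instance with positive integers $s_1,\dots,s_m$ and an integer target $0<\beta<\sum_i s_i$. Define $P$ by the inequalities $1\le u_i\le2$, each written twice, and by $|\sum_i s_i(u_i-1)-\beta|\le1/2$. The point with all components equal to $1+\beta/\sum_i s_i$ satisfies them strictly. A point of $P$ has at least $2m$ active inequalities exactly when it lies in $\{1,2\}^m$. Such a point exists exactly when the instance is solvable. $\square$

## 3. Limits of the affine scaling trajectories

In this section, we give conditions on the nondegenerate limits of (4). We assume that $F$ is smooth, meaning $C^\infty$, on a neighborhood of $R^n_+$. A trajectory is said to converge if it is defined for all $t\ge0$ and has a limit.

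**Definition 3.1** $\Phi_{sc}^*$ denotes the class of functions $\phi\in\Phi_{sc}$ such that

- **D.1** $\nabla\phi$ is locally Lipschitz on $S$;
- **D.2** near each point $(0,b)$ with $b>0$, $\phi$ is the restriction of a smooth function;
- **D.3** near each point $(a,0)$ with $a>0$, there are smooth positive functions $\omega_+,\omega_-$ such that $\phi=b^2\omega_\pm$ for $\pm b\ge0$.

The functions (i)–(iii) belong to $\Phi^*_{sc}$. In D.3 we take $\omega_\pm=\alpha/2$ for $\phi_{RG}$, and $\omega_+=a$, $\omega_-=1$ for $\phi_S$. For $\phi_A$ we take $\omega_-=\frac12\big(1-b/(\sqrt{a^2+b^2}+a)\big)^2$ and $\omega_+=\omega_-+ab$.

Near a nondegenerate solution $\bar x$, the set $X^*$ is given by $x_J=0$ and $F_K(x)=0$.

**Definition 3.2** A solution $\bar x$ is *clean* if it is nondegenerate and, near $\bar x$, the set $X^*$ is a smooth manifold whose tangent space at $\bar x$ is

$$V=\{d\mid d_J=0,\ [F'(\bar x)d]_K=0\}.$$

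This holds if $\partial F_K/\partial x_K$ has constant rank near $\bar x$. In particular, every nondegenerate solution is clean if $F$ is affine. The linear independence condition of [17, Theorem 3.3] is the case $V=\{0\}$.

On the manifold of solutions near $\bar x$, we define

$$\Lambda(x)=\sum_{j\in J}\log\lambda(F_j(x)).$$

Critical points and Hessians of $\Lambda$ always refer to this manifold. We first put (4) into a normal form.

**Lemma 3.1** *Let $\phi\in\Phi_{sc}^*$, let $1\le p\le2$, and let $\bar x$ be clean. Put $z=x_J$. There are smooth coordinates $(\theta,w)$ for $x_K$, centered at $\bar x_K$, and a set $U=\{|\theta|,|w|,|z|\le\varepsilon,\ z\ge0\}$ with the following properties.*

*The solutions in $U$ are the points $(\theta,0,0)$, and they are nondegenerate. If $\lambda_j(\theta)$, $j\in J$, are their multipliers, then (4) reads*

$$\dot\theta=-G(\theta)\sum_{j\in J}z_j\nabla\lambda_j(\theta)+R_1,\qquad \dot w=R_2,\qquad \dot z_j=-z_j^p\big(\lambda_j(\theta)+R_{3,j}\big). \tag{8}$$

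*Here $G$ is smooth, symmetric and positive definite, and $\lambda_j+R_{3,j}\ge c$.*

*Put $\rho=|w|+|z|$, and let $\Delta$ denote the difference between values at two points of $U$ with $\rho\le r$. Then*

$$|R|\le Cr^k,\qquad|\Delta R|\le Cr^k|\Delta\theta|+Cr^{k-1}(|\Delta w|+|\Delta z|), \tag{9}$$

*with $k=2$ for $R=R_1$ and $k=1$ for $R=R_2,R_3$. If the two points differ only in $w$, then*

$$\langle\Delta R_2,\Delta w\rangle\le-c|\Delta w|^2. \tag{10}$$

**Proof.** For $i\in K$, put $u_i=\int_1^{x_i}s^{-p/2}ds$. Then (4) gives $\dot u=-\partial_uf$. Parametrize the solution manifold by $u=\chi(\theta)$, choose a smooth orthonormal normal frame $E(\theta)$, and write $u=\chi(\theta)+E(\theta)w$. We obtain

$$(\dot\theta,\dot w)=-\Gamma(\theta,w)\,(\partial_\theta f,\partial_wf),\qquad\Gamma(\theta,0)=\operatorname{diag}(G(\theta),I),$$

where $\Gamma$ is the inverse Gram matrix of the coordinates and $G=(\chi'^T\chi')^{-1}$.

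First replace $f$ by one of the smooth functions

$$f^s=\sum_{i\in K}F_i^2\,\omega_{s_i}(x_i,F_i)+\sum_{j\in J}\phi(x_j,F_j),\qquad s\in\{+,-\}^K .$$

The first sum vanishes to second order on $\{\rho=0\}$, and so does its $\theta$-derivative. The second sum equals $\sum_j z_j\ell_j$, with $\ell_j$ smooth and $\ell_j(\theta,0,0)=\lambda_j(\theta)$. Hence

$$\partial_\theta f^s=\sum_j z_j\nabla\lambda_j+O(\rho^2),\qquad\partial_wf^s=O(\rho),\qquad\partial_{z_j}f^s=\lambda_j+O(\rho).$$

This gives (8) with smooth remainders $R_1=O(\rho^2)$, $R_2=-\partial_wf^s+O(\rho^2)$ and $R_3=O(\rho)$. By Taylor's formula,

$$|R|+|\partial_\theta R|\le C\rho^k,\qquad|\partial_{(w,z)}R|\le C\rho^{k-1}.$$

At the origin, $\partial_wR_2=-2\sum_{i\in K}\omega_{s_i}\,\partial_wF_i\,\partial_wF_i^T$. This matrix is negative definite, because the $w$-directions are transversal to $V$. Hence $\langle v,\partial_wR_2\,v\rangle\le-c|v|^2$ on $U$ for small $\varepsilon$.

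At each point of $U$, the gradient of $f$ equals that of some $f^s$. The remainders for $f$ are Lipschitz by D.1, so their derivatives agree almost everywhere with those for some $f^s$. They therefore satisfy the same bounds almost everywhere. Since $U\cap\{\rho\le r\}$ is convex, integration along segments and continuity give (9) and (10). $\square$

Note that (9) and (10) imply, almost everywhere along a trajectory in $U$,

$$\tfrac{d}{dt}|w|\le-c|w|+C|z|. \tag{11}$$

We now state the main result of the section.

**Theorem 3.1** *Let $\phi\in\Phi_{sc}^*$, let $F$ be smooth, and let $p=2$.*

*(a) If a trajectory converges to a clean solution $\bar x$, then $\bar x$ is a critical point of $\Lambda$.*

*(b) The starting points whose trajectories converge to a clean critical point at which $\nabla^2\Lambda$ has a negative eigenvalue form a set of Lebesgue measure zero.*

*(c) If $\bar x$ is a clean critical point and $\nabla^2\Lambda(\bar x)$ is positive definite, then the trajectories from a nonempty open set converge to $\bar x$.*

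**Proof.** Use the coordinates of Lemma 3.1 at $\bar x$, and put $\sigma_j=1/(tz_j)$. Suppose that a trajectory converges to a solution $(\theta',0,0)$ with $|\theta'|<\varepsilon$. By (8), $\frac d{dt}(1/z_j)\to\lambda_j(\theta')$. Together with (11), this gives

$$\sigma_j(t)\to\lambda_j(\theta'),\qquad\rho(t)=O(1/t). \tag{12}$$

(a) Here $\theta'=0$. By (8), (9) and (12), $t\dot\theta\to-G(0)\nabla\Lambda(0)$. Since $\theta$ converges and $\int^\infty dt/t=\infty$, we have $\nabla\Lambda(0)=0$.

For the remaining parts, let $\bar x$ be critical. Put $\eta=(\theta,\sigma)$ and $\bar\eta=(0,(\lambda_j(0))_j)$. Then

$$t\dot\eta=Y(\eta)+(tR_1,R_3),\qquad Y=-\operatorname{diag}\big(G(\theta),(\sigma_j^2)_j\big)\nabla\Psi, \tag{13}$$

where $\Psi=\sum_j(\lambda_j(\theta)/\sigma_j+\log\sigma_j)$. In the variables $\theta$ and $\xi_j=\lambda_j(\theta)/\sigma_j$, we have

$$\Psi=\Lambda(\theta)+\sum_j(\xi_j-\log\xi_j).$$

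Thus $\nabla\Psi(\bar\eta)=0$, and $\nabla^2\Psi(\bar\eta)$ is congruent to $\operatorname{diag}(\nabla^2\Lambda(0),I)$. Give the $\eta$-space the inner product defined by the inverse of $\operatorname{diag}(G(0),(\lambda_j(0)^2)_j)$. Then $L=Y'(\bar\eta)$ is self-adjoint, and it has the inertia of $-\nabla^2\Psi(\bar\eta)$.

(b) Suppose that $\nabla^2\Lambda(0)$ has a negative eigenvalue. Let $\Pi\ne0$ be the spectral projection of $L$ for its positive eigenvalues, and let $\kappa$ be the least of them. Choose a closed ball $\mathcal B$ about $\bar\eta$ on which $|\theta|<\varepsilon$, $\sigma>0$ and $\|Y'-L\|\le\kappa/8$.

For positive integers $m$ and $T$, let $E_{m,T}$ be the set of starting points whose trajectories satisfy

$$x(t)\in U,\qquad\eta(t)\in\mathcal B,\qquad\rho(t)\le m/t\qquad\text{for all }t\ge T .$$

These sets increase with $T$. We show that $E_{m,T}$ has measure zero when $T$ is large.

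Take two trajectories from $E_{m,T}$ and put $\delta=\Delta\eta$. Then $|\Delta z|\le C|\delta|/t$. By (9) and (10), with constants that depend on $m$ but not on $T$,

$$|\Delta(tR_1,R_3)|\le C\big(|\delta|/t+|\Delta w|\big),\qquad\tfrac t2\tfrac d{dt}|\Delta w|^2\le-ct|\Delta w|^2+C|\delta||\Delta w| .$$

Put $Q=|\Pi\delta|^2-|(I-\Pi)\delta|^2-|\Delta w|^2$. It follows from (13) that

$$\begin{aligned}\tfrac t2\dot Q&\ge\kappa|\Pi\delta|^2-\Big(\frac\kappa8+\frac Ct\Big)|\delta|^2-C|\delta||\Delta w|+ct|\Delta w|^2\\&\ge\kappa|\Pi\delta|^2-\Big(\frac\kappa8+\frac{C'}t\Big)|\delta|^2 .\end{aligned}$$

Let $T\ge8C'/\kappa$. Whenever $Q>0$, we have $|\delta|^2\le2|\Pi\delta|^2$, and hence $t\dot Q\ge\kappa Q$. Thus $Q(T)>0$ would force $Q(t)\to\infty$, which is impossible because $\delta$ is bounded.

Consequently $Q(T)\le0$ for every pair of trajectories from $E_{m,T}$. On the set of their states at time $T$, the component $\Pi\eta$ is therefore a Lipschitz function of $((I-\Pi)\eta,w)$. This set has measure zero. The map $(\eta,w)\mapsto x$ at time $T$ is smooth, and the backward flow is locally Lipschitz by D.1. Hence $E_{m,T}$ has measure zero.

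By (12), every trajectory that converges to a solution in a certain neighborhood of $\bar x$ starts in some $E_{m,T}$. Countably many such neighborhoods cover all the critical points considered in (b). This proves (b).

(c) Now $L$ is negative definite. Choose a closed ball $\mathcal B$ about $\bar\eta$ on which $|\theta|<\varepsilon$, $\sigma>0$ and $\langle Y(\eta),\eta-\bar\eta\rangle\le-\kappa|\eta-\bar\eta|^2$ for some $\kappa>0$. Start at a large time $T$ with $\eta$ in the interior of $\mathcal B$ and $|w|<1/T$.

As long as $\eta\in\mathcal B$, (11) gives $\rho\le C/t$ with $C$ independent of $T$. By (9) and (13),

$$t\tfrac d{dt}|\eta-\bar\eta|\le-\kappa|\eta-\bar\eta|+C/t .$$

For large $T$, it follows that $\eta$ stays in $\mathcal B$ and tends to $\bar\eta$. Since (4) is autonomous, the chosen states form the required open set. $\square$

The next corollary shows that no choice of $\phi$ in $\Phi_{sc}^*$ removes the effect.

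**Corollary 3.1** *For every $\phi\in\Phi_{sc}^*$, there is a strictly feasible monotone linear problem with $n=3$ such that $X^*$ is a segment, only its two endpoints are degenerate, and no affine scaling trajectory converges to a nondegenerate solution.*

**Proof.** Since $\lambda(0)=0<\lambda(1)$, we have $\lambda'>0$ on some interval $[\beta,\beta+\epsilon]$ with $\beta,\epsilon>0$. Let

$$F(x)=(x_1+x_2-1-\epsilon x_3,\ \ x_1+x_2-1,\ \ \beta+\epsilon x_1).$$

This problem is monotone and strictly feasible, and $X^*=\{(s,1-s,0)\mid0\le s\le1\}$. The function $\Lambda=\log\lambda(\beta+\epsilon s)$ has no critical point, so Theorem 3.1(a) applies. $\square$

## 4. Monotone linear complementarity problems

In this section, $F(x)=Mx+q$ with $M$ positive semidefinite, not necessarily symmetric. Then $X^*$ is a convex polyhedron, and it is nonempty and bounded if the problem is strictly feasible [2]. If $\bar x$ is a nondegenerate solution, convexity implies that $x_J=0$ and $F_K(x)=0$ for all $x\in X^*$. Thus $J$, $K$ and $V$ do not depend on $\bar x$.

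Let $N_p$ be the set of starting points from which (4) converges to a nondegenerate solution.

**Theorem 4.1** *Suppose that a nondegenerate solution exists.*

*(a) Let $\phi$ be $\phi_{RG}$, $\phi_S$ or $\phi_A$. If $F$ is not constant on $X^*$, then $N_2$ has measure zero.*

*(b) In each of the following cases, every nondegenerate solution has a neighborhood whose positive points all belong to $N_p$:*

1. *$\phi\in\Phi_{sc}^*$ and $1\le p<2$;*
2. *$\phi\in\Phi_{sc}^*$, $p=2$, and $F$ is constant on $X^*$;*
3. *$p=2$, and $f$ is the squared Fischer-Burmeister merit function or the implicit Lagrangian with parameter $\alpha>1$.*

**Proof.** (a) Let $\bar x$ be nondegenerate, and hence clean. Choose $x'\in X^*$ with $F(x')\ne F(\bar x)$, and put $d=x'-\bar x\in V$. Since $\lambda(b)=b^\gamma$ with $\gamma\in\{1,2,3\}$, the second derivative of $\Lambda$ along $d$ is

$$-\gamma\sum_{j\in J}\frac{(Md)_j^2}{F_j(\bar x)^2}<0 .$$

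The assertion follows from Theorem 3.1(a) and (b).

(b) Let $\bar x$ be nondegenerate. Put $k=1$ in case 1 and $k=2$ in case 2. In both cases (8) gives $|\dot\theta|\le C\rho^k$, since $\nabla\lambda_j\equiv0$ in case 2. While the trajectory is in $U$, we have $\dot z_j\le-cz_j^p$, and therefore

$$\int z_j^k\,dt\le Cz_j(0)^{k+1-p},\qquad\text{where }k+1-p>0 .$$

By (11), $\frac d{dt}|w|^k\le-c|w|^k+C|z|^k$. Hence $\sup\rho$ and $\int\rho^kdt$ are arbitrarily small if $x(0)$ is close to $\bar x$. The trajectory then stays in $U$, $\theta$ converges, and $\rho\to0$.

In case 3, each summand of $f$ near $\bar x$ has the form $\beta b^2+b^3\omega(a,b)$ for an index in $K$, and $\beta a^2+a^3\omega(a,b)$ for an index in $J$, with $\omega$ smooth. Here $\beta=1/2$ for $\psi$. For the implicit Lagrangian, $\beta=(\alpha^2-1)/(2\alpha)$ and $\omega=0$.

Put $r=|(F_K(x),x_J)|$, and let $x^*$ be the point of $\bar x+V$ nearest to $x$. Near $\bar x$ we have

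$$f=\beta r^2+O(r^3),\qquad\langle\nabla f,x-x^*\rangle=2\beta r^2+O(r^3)\ge f,\qquad|x_i-x_i^*|\le x_i .$$

It follows that $\dot f=-\sum_i(x_i\partial_if)^2\le-f^2/n$, and so $\int f^{3/2}dt\le2n\sqrt{f(x(0))}$. Moreover, for $d\in V$,

$$\frac d{dt}\sum_{i\in K}\frac{d_i}{x_i}=\langle d,\nabla f\rangle=O(r^3)=O(f^{3/2}).$$

Let $H(x)$ consist of $x_J$, $F_K(x)$ and the sums $\sum_Kd_i/x_i$ for $d$ in a basis of $V$. A vector $h$ in the kernel of $H'(\bar x)$ lies in $V$ and satisfies $\sum_Kh_i^2/\bar x_i^2=0$, so $h=0$. Hence $H$ is bi-Lipschitz near $\bar x$. If $x(0)$ is close to $\bar x$, the estimates above show that $H(x(t))$ stays close to $H(\bar x)$ and converges. Thus $x(t)$ stays close to $\bar x$ and converges to a zero of $f$. $\square$

Theorem 4.1(a) leaves open the possibility that a trajectory wanders among uniformly nondegenerate solutions without converging. We exclude this for $\phi_A$, by means of the following lemma.

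**Lemma 4.1** *Let $\phi=\phi_A$ and let the problem be strictly feasible. For every $x>0$ with $f(x)$ sufficiently small, there is an $x^*\in X^*$ such that*

$$|x-x^*|\le C\sqrt{f(x)},\qquad|x_i-x_i^*|\le x_i\ \text{ for all }i,\qquad\langle\nabla f(x),x-x^*\rangle\ge f(x)-Cf(x)^{4/3}.$$

**Proof.** Consider the $2n$ affine functions $x_i$ and $F_i$ on the polytope $X^*$. If some of them are sufficiently small at a point of $X^*$, then by compactness they vanish together on a nonempty face. By Hoffman's error bound for linear systems, the distance to this face is at most $C$ times the largest of them.

Start with the solution $x^*$ nearest to $x$. Suppose that one of the $2n$ functions is positive at $x^*$ but less than $8(1+\|M\|)|x-x^*|$. Then move $x^*$ to the nearest solution at which this function and all those already zero vanish. Each move multiplies $|x-x^*|$ by at most a constant, and there are at most $2n$ moves. By (6), the final $x^*$ satisfies the first inequality.

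Fix $i$, and write $(a,b)=(x_i,F_i(x))$ and $(a^*,b^*)=(x_i^*,F_i(x^*))$. By construction, one of the following holds:

- $a^*=b^*=0$;
- $a^*=0<b^*\le2b$ and $a\le b/4$;
- $b^*=0<a^*\le2a$ and $|b|\le a/4$.

In each case $|a-a^*|\le a$.

Let $r=\sqrt{a^2+b^2}$. For $b>0$, the identities $a+b-r=2ab/(a+b+r)$ and $1-b/r=a^2/(r(r+b))$ give $\partial_b\psi\le2a\psi/b^2$. By symmetry, $\partial_a\psi\le2b\psi/a^2$. For $b\le0$ we have $\partial_a\psi\le0$. Hence $a^*\partial_a\psi+b^*\partial_b\psi\le\psi$ in all three cases. Since $\psi$ is homogeneous of degree two,

$$(a-a^*)\partial_a\psi+(b-b^*)\partial_b\psi\ge\psi .$$

The corresponding expression for the term $a[b]_+^3$ is $(a-a^*)[b]_+^3+3a[b]_+^2(b-b^*)$. If $b^*=0$, it equals $(4a-a^*)[b]_+^3\ge a[b]_+^3$. If $b^*>0$, then $a$ and $|b-b^*|$ are $O(\sqrt f)$, and it differs from $a[b]_+^3$ by at most

$$3(a[b]_+^3)^{2/3}a^{1/3}|b-b^*|\le Cf^{4/3}.$$

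Summing over $i$ completes the proof. $\square$

**Theorem 4.2** *Let $\phi=\phi_A$ and $p=2$. Suppose that the problem is strictly feasible and that $F$ is not constant on $X^*$. There is a $c_0>0$ such that every trajectory with $f(x(0))\le c_0$ is defined for all $t\geq 0$, is bounded, and satisfies $f(x(t))\le4n/t$. For almost every such starting point,*

$$\liminf_{t\to\infty}\ \min_i\big(x_i(t)+\partial_if(x(t))\big)=0. \tag{14}$$

*If, in addition, $J(x)$ is the same for all $x\in X^*$, then for almost every such starting point all accumulation points are degenerate solutions, and (14) holds with $\lim$ in place of $\liminf$.*

**Proof.** Put $g_i=x_i\partial_if$. For small $c_0$, the level set $\{x\ge0\mid f(x)\le c_0\}$ is compact by (6). Since $1/x_i$ grows at most linearly there, the trajectory exists and stays positive for all $t\ge0$. Lemma 4.1 gives $\sqrt n\,|g|\ge f/2$. Hence $\dot f=-|g|^2\le-f^2/(4n)$ and $f\le4n/t$. In particular, all accumulation points are solutions.

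We may assume that a nondegenerate solution exists. We prove the following claim.

*If all components of $x_K(t)$ are bounded away from zero and some accumulation point $\bar x$ is nondegenerate, then $x(t)\to\bar x$.*

By Theorem 4.1(a), such trajectories start in a set of measure zero. An accumulation point with $x_i=0$ for some $i\in K$ is degenerate, and there is no such point under the additional assumption. Thus the claim implies both assertions.

We use a time-dependent relative of the local potential function of Tsuchiya [15]. For $t\ge1$, put

$$\Theta=tf-\sum_{j\in J}\log(tx_j),\qquad D=|tg_K|^2+\sum_{j\in J}(tg_j-1)^2 .$$

In Lemma 4.1 we have $x_J^*=0$. Since $x_K$ is bounded away from zero and $f\le 4n/t$, the lemma gives

$$tf-\sum_{j\in J}tg_j\le Ct^{-1/2}|tg_K|+Ct^{-1/3}\le\tfrac12D+Ct^{-1/3}. \tag{15}$$

Direct differentiation then yields

$$t\dot\Theta=-D+tf-\sum_{j\in J}tg_j\le-\tfrac12D+Ct^{-1/3}.$$

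When $F_J(x)>0$, the inequality $f\ge\sum_Jx_jF_j^3$ implies $\Theta\ge|J|+3\sum_J\log F_j$. We apply this at times $t_k\to\infty$ with $x(t_k)\to\bar x$. It follows that $\Theta$ has a finite limit, which is at least $|J|+\Lambda(\bar x)$, and that

$$\mathcal E(t):=\int_t^\infty D(s)\,\frac{ds}s\le2\big(\Theta(t)-|J|-\Lambda(\bar x)\big)+Ct^{-1/3}. \tag{16}$$

Since $|\dot x_K|\le C|g_K|$, the Cauchy-Schwarz inequality gives

$$\int_t^{2t}|\dot x_K|\,ds\le C\sqrt{\mathcal E(t)}. \tag{17}$$

Next we show that $\bar x$ maximizes $\Lambda$. We have $\mathcal E(t)\to0$ and $x_J(t)\to0$. By (17), there are times $t_k'\in[t_k,2t_k]$ with $D(t_k')\to0$ and $x(t_k')\to\bar x$. Along these times, $t\nabla_Kf\to0$ and $tx_j\to F_j(\bar x)^{-3}$ for $j\in J$. For $d\in V$,

$$\langle d,\nabla f\rangle=\sum_{i\in K}d_i\,\partial_a\phi_A(x_i,F_i)+\sum_{j\in J}(Md)_j\,\partial_b\phi_A(x_j,F_j).$$

In the first sum, $\partial_a\phi_A=O(|F_i|^3)=O(t^{-3/2})$. In the second, $\partial_b\phi_A=3x_jF_j^2+O(x_j^3)$. Multiplying by $t_k'$ and passing to the limit, we obtain $\sum_J(Md)_j/F_j(\bar x)=0$. Hence $\bar x$ maximizes the concave function $\Lambda$ over the nondegenerate solutions.

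The same argument applies to every nondegenerate accumulation point. Since $\Lambda$ is a strictly concave function of $F_J$, each of them satisfies $F=F(\bar x)$. Every other accumulation point has $\min_JF_j=0$. The set of accumulation points is connected, so the second kind does not occur.

Therefore $F(x(t))\to F(\bar x)$, and $\frac d{dt}(1/x_j)=\partial_jf\to F_j(\bar x)^3$ for $j\in J$. This gives $tg_j\to1$. Moreover, by (2), (6) and the maximality of $\Lambda(\bar x)$,

$$\sum_{j\in J}\log\partial_jf\le\Lambda(\bar x)+Ct^{-1/2}$$

for large $t$. We now use (15), the identity $tx_j=tg_j/\partial_jf$, and the inequality $s-\log s\le1+(s-1)^2$ for $s$ near $1$. They give

$$\Theta\le|J|+\Lambda(\bar x)+\tfrac32D+Ct^{-1/3}.$$

By (16), $\mathcal E\le3D+Ct^{-1/3}=-3t\dot{\mathcal E}+Ct^{-1/3}$. Hence $\frac d{dt}(t^{1/4}\mathcal E)\le Ct^{-13/12}$, and $\mathcal E=O(t^{-1/4})$. Summing (17) over $t=2^k$ shows that $x_K(t)$ converges. This proves the claim. $\square$

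## 5. Concluding remarks

We have examined which solutions are selected when interior methods are applied to the problem (1). Under affine scaling, a component with positive multiplier $\lambda_j$ decays like $1/(\lambda_jt)$. It therefore moves the trajectory along the solution set with a velocity proportional to $-t^{-1}\nabla\log\lambda_j$, which is not integrable in time. Table 1 summarizes the consequences for the five merit functions compared in [17].

**Table 1:** Monotone linear problems that have a nondegenerate solution and for which $F$ is not constant on $X^*$

| merit function | $\lambda(b)$ | strict complementarity at nondegenerate solutions | the set $N_2$ |
|---|---|---|---|
| implicit Lagrangian | $0$ | no | nonempty interior |
| squared Fischer-Burmeister | $0$ | no | nonempty interior |
| $\phi_{RG}$ | $b$ | yes | measure zero |
| $\phi_S$ | $b^2$ | yes | measure zero |
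| $\phi_A$ | $b^3$ | yes | measure zero |

By Theorem 4.1(b), any exponent $1\le p<2$ restores local convergence to strictly complementary points for the last three functions.

Our results concern continuous trajectories and global minimizers of the barrier function. We have not treated discrete steps, and Theorem 4.2 does not assert that a trajectory has a single limit. We also do not know whether (14) holds with $\lim$ when the solutions have different supports.

## References

[1] I. Adler and R.D.C. Monteiro, Limiting behavior of the affine scaling continuous trajectories for linear programming problems, *Mathematical Programming* 50 (1991), 29–51.

[2] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[3] I.M. Bomze, P. Mertikopoulos, W. Schachinger and M. Staudigl, Hessian barrier algorithms for linearly constrained optimization problems, *SIAM Journal on Optimization* 29 (2019), 2100–2127.

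[4] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming* 53 (1992), 99–110.

[5] O. Güler and Y. Ye, Convergence behavior of interior-point algorithms, *Mathematical Programming* 60 (1993), 215–228.

[6] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, *Mathematical Programming* 176 (2019), 311–337.

[7] Z. Li, T. Wang and S. Arora, What happens after SGD reaches zero loss? A mathematical framework, *International Conference on Learning Representations*, 2022.

[8] O.L. Mangasarian, A simple characterization of solution sets of convex programs, *Operations Research Letters* 7 (1988), 21–26.

[9] O.L. Mangasarian and M.V. Solodov, Nonlinear complementarity as unconstrained and constrained minimization, *Mathematical Programming* 62 (1993), 277–297.

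[10] L. McLinden, The complementarity problem for maximal monotone multifunctions, in *Variational Inequalities and Complementarity Problems*, Wiley, 1980, 251–270.

[11] S.M. Robinson, Some continuity properties of polyhedral multifunctions, *Mathematical Programming Study* 14 (1981), 206–214.

[12] M.V. Solodov, Stationary points of bound constrained minimization reformulations of complementarity problems, *Journal of Optimization Theory and Applications* 94 (1997), 449–467.

[13] P. Tseng, Growth behavior of a class of merit functions for the nonlinear complementarity problem, *Journal of Optimization Theory and Applications* 89 (1996), 17–37.

[14] P. Tseng, I.M. Bomze and W. Schachinger, A first-order interior-point method for linearly constrained smooth optimization, *Mathematical Programming* 127 (2011), 399–424.

[15] T. Tsuchiya, Global convergence of the affine scaling methods for degenerate linear programming problems, *Mathematical Programming* 52 (1991), 377–404.

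[16] S.J. Wright and D. Orban, Properties of the log-barrier function on degenerate nonlinear programs, *Mathematics of Operations Research* 27 (2002), 585–613.

[17] N. Yamashita and M. Fukushima, Some properties of the restricted NCP-functions for the nonlinear complementarity problem, *RIMS Kôkyûroku* 1015, Kyoto University, 1997.
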